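\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tbar}{\tau^*_{\mathrm{bar}}}

\title{Stragglers in decentralized learning: can topology help?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse communication topologies are credited with protecting distributed training from
stragglers: each worker waits only for its neighbors, so iterations are faster. They may also
need more iterations. We determine the balance between these two effects for all methods whose
dependencies are fixed in advance, including time-varying graphs, local steps, and planned
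staleness. If computation times are independent, with arbitrary and possibly different
distributions, no such method improves the worst-case convergence time of well-tuned minibatch
SGD with all-reduce by more than a universal constant. This holds for non-smooth convex, smooth
convex, and smooth non-convex problems. If the times of the $M$ workers may be correlated, the
largest possible gain is of order exactly $\log M/\log\log M$. Finally, for Gaussian linear
regression we compute the exact optimal error of linear methods on every topology in the
noiseless case, and show that all-reduce is again optimal up to a constant.
\end{abstract}

\section{INTRODUCTION}

In 2003, an application on the ASCI Q supercomputer was found to run at about half its predicted
speed. The cause was a stream of short interruptions on individual processors, for which
thousands of others had to wait at each synchronization \citep{petrini03}. Distributed training
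has the same weakness. With a parameter server or with all-reduce, an iteration lasts as long as
its slowest gradient computation, the \emph{straggler}.

Consensus-based methods seem to offer a way out, because a worker waits only for its neighbors.
\citet{neglia20} reported that, with randomly split data and no communication delays,
\begin{enumerate}
\item a sparse topology completes more iterations per unit of time than a clique;
\item its loss per iteration is almost the same, so that it converges sooner.
\end{enumerate}
They concluded that sparsity is in itself a remedy against stragglers. Similar benefits have been
attributed to directed gossip \citep{assran19} and to local steps \citep{wang19}. These are
comparisons between particular algorithms, and they leave the design question open: given the
distribution of the computation times, which topology, with which algorithm, trains a model fastest?

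We answer this question for methods that do not react to the observed delays. In particular,
\begin{enumerate}
\item for independent computation times, we find the minimax convergence time up to universal
constants, and show that it is attained on the clique once the batch is well chosen;
\item for correlated computation times, we show that topology can gain a factor of order
$\log M/\log\log M$, and no more;
\item we solve a standard model of linear regression exactly on every topology, and obtain the
first conclusion on this single problem, with no worst case over objectives.
\end{enumerate}
The reason behind these results is that the paths along which a worker receives useful gradients
are also the paths along which it receives delays.

Section~\ref{s:background} introduces the model and reviews earlier work. The results are in
Sect.~\ref{s:analysis} and are illustrated in Sect.~\ref{s:examples}. Section~\ref{s:concl}
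discusses their limits. All proofs are in the appendices.

\section{NOTATION AND BACKGROUND}
\label{s:background}

A set of $M$ workers minimizes $F:\R^d\to\R$. Their unit of work is a stochastic gradient
$g(w,\xi)$, computed on a fresh sample $\xi$, such that
\begin{equation}
\label{e:oracle}
\E\, g(w,\xi)=\nabla F(w),\qquad \E\|g(w,\xi)-\nabla F(w)\|^2\le\sigma^2 .
\end{equation}
When $F$ is not differentiable, $\nabla F$ denotes a subgradient. Except in
Corollary~\ref{c:hetero}, all workers sample from the same distribution.

Table~\ref{t:classes} lists three classes of problems. In the convex ones, $F$ has a minimizer
$w^*$ with $\|w^*\|\le R$, and the goal is to output $\hat w$ with
$\E F(\hat w)-F(w^*)\le\epsilon$. In the non-convex one, $F(0)-\inf F\le\Delta$, and the goal is
$\E\|\nabla F(\hat w)\|\le\epsilon$.

\begin{table}[h]
\centering
\caption{Number of steps $T$ and batch size $n$ associated with each class.}
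\label{t:classes}
\medskip
\begin{tabular}{llll}
\hline
Class & Regularity & $T$ & $n$\\
\hline
Lipschitz convex & $F$ is $H$-Lipschitz & $H^2R^2/\epsilon^2$ & $1+\lfloor\sigma^2/H^2\rfloor$\\
smooth convex & $\nabla F$ is $L$-Lipschitz & $R\sqrt{L/\epsilon}$ &
  $1+\lfloor\sigma^2R^2/(\epsilon^2T)\rfloor$\\
smooth non-convex & $\nabla F$ is $L$-Lipschitz & $L\Delta/\epsilon^2$ &
  $1+\lfloor\sigma^2/\epsilon^2\rfloor$\\
\hline
\end{tabular}
\end{table}

After $K$ steps with batches of size $n$, SGD has error $O(R\sqrt{(H^2+\sigma^2/n)/K})$ in the
first class \citep{nemirovski09}. Its accelerated version has error
$O(LR^2/K^2+\sigma R/\sqrt{nK})$ in the second \citep{lan12}. In the third, SGD gives
$\E\|\nabla F(\hat w)\|^2=O(L\Delta/K+\sigma\sqrt{L\Delta/(nK)})$ \citep{ghadimi13}. We call all
three algorithms \emph{minibatch SGD}. In each class, $O(T)$ steps reach the goal.

\paragraph{Dataflows.}
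We describe distributed methods through the graph oracle model of \citet{woodworth18}. A
\emph{task} $(i,t)$ is the computation of one stochastic gradient by worker $i$ at iteration $t$.
A \emph{dataflow} $\G=(V,\prec)$ is a finite set of tasks with a strict partial order, in which
each worker's tasks are ordered by iteration. Workers may skip iterations. A \emph{chain} is a
totally ordered subset of $V$.

Task $v$ waits for all tasks $u\prec v$ and then computes $g_v=g(w_v,\xi_v)$. The point $w_v$ is
an arbitrary measurable function of $(g_u)_{u\prec v}$ and of a shared random seed. The output
$\hat w$ may use all the gradients. A \emph{method} consists of a dataflow and of these functions.
It \emph{solves} a class if it reaches the goal on every instance, in every dimension. The
dataflow may depend on the seed, on the parameters of the class, and on the distribution of the
computation times. It does not depend on the instance, on its dimension, or on the realized times.

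The distributed subgradient method (DSM) of \citet{nedic09}, studied by \citet{neglia20}, has the
order generated by $(i,t)\prec(j,t+1)$ for $i=j$ and for every edge $(i,j)$ of the topology.
Directed, random and time-varying topologies, relaying, gradient tracking, and planned staleness
also fit the model.

A \emph{barrier method} splits its tasks into successive rounds, and has $u\prec v$ exactly when
$u$ is in an earlier round or is an earlier task of the same worker. These are the methods run by
a synchronous parameter server or by all-reduce, with or without local steps.

\paragraph{Time.}
For non-negative weights $x=(x_v)_{v\in V}$, let
\[
\Pi(x)=\max_{\text{chains }C}\ \sum_{v\in C}x_v .
\]
Task $v$ takes a random time $X_v\ge0$. As in the straggler experiments of \citet{neglia20},
communication is free, so the method terminates at time $\tau(\G)=\Pi(X)$. We denote by $\tau^*$
the infimum of $\E\,\tau(\G)$ over the methods that solve a given class, and by $\tbar$ the same
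infimum over barrier methods. The ratio $\tbar/\tau^*$ is what topology can gain against stragglers.

\medskip
Earlier work has mostly studied throughput and convergence separately. \citet{neglia19}
approximate the throughput of consensus methods for some distributions, and \citet{zeng21} relate
the scalability of synchronized networks to their dimension and to the tail of the service times.
\citet{koloskova20}, \citet{vogels22}, and \citet{takezawa26} study how the topology affects the
number of iterations of decentralized SGD.

The lower bounds of \citet{woodworth18} hold on every dataflow, but use only its depth and its
size. \citet{woodworth21} settle smooth convex problems for barrier methods with equal rounds, up
to a factor $\log^2M$ in the error. \citet{tyurin23,tyurin24} obtain optimal or nearly optimal
time complexities in terms of deterministic bounds on the delays. The closest work on random
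times is by \citet{begunov26}. They show that synchronous SGD is within logarithmic factors of
asynchronous methods when times are sub-exponential with small enough fluctuations. Their lower
bound depends only on the mean times. None of these bounds shows that a sparse topology must pay
for stragglers at every step, as the clique does.

\section{ANALYSIS}
\label{s:analysis}

Our results use the following assumptions:
\begin{description}
\item[A1] the times $X_{i,t}$ have finite positive means, and are independent of the samples and
of the seed,
\item[A2] the sequence of vectors $(X_{1,t},\dots,X_{M,t})_{t\ge1}$ is stationary,
\item[A3] the times $X_{i,t}$ are mutually independent,
\item[A4] $T$ is larger than a suitable universal constant.
\end{description}
Different workers may have different distributions, and no moment beyond the first is needed.
The letters $c,c_0,C$ in the bounds denote positive universal constants.

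For a finite set $B$ of tasks, let $X(B)=\max_i\sum_{t:(i,t)\in B}X_{i,t}$ be the time needed to
run $B$ as one round. Define
\begin{equation}
\label{e:psi}
\psi(n)=\inf_{|B|=n}\E\,X(B).
\end{equation}
Under A2, $\psi$ is non-decreasing and subadditive, because two sets can be shifted in time until
they are disjoint.

\begin{prop}
\label{p:main}
Under assumptions A1--A4, for each class in Table~\ref{t:classes} and every $M$,
\begin{equation}
\label{e:main}
c\,T\,\psi(n)\ \le\ \tau^*\ \le\ \tbar\ \le\ C\,T\,\psi(n).
\end{equation}
The upper bound is attained by minibatch SGD with all-reduce.
\end{prop}

The proof is in Appendix~\ref{a:independent}. The result extends to arbitrarily different local
datasets, provided that $\sigma^2$ includes the variability across workers.

\begin{cor}
\label{c:hetero}
Assume A1--A4, with the same time distribution at all workers. Let worker $i$ have its own oracle
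$g_i$, and replace \eqref{e:oracle} by
\[
\frac1M\sum_i\E\,g_i(w,\xi)=\nabla F(w),\qquad
\frac1M\sum_i\E\|g_i(w,\xi)-\nabla F(w)\|^2\le\sigma^2 .
\]
Then \eqref{e:main} still holds.
\end{cor}

We discuss the two quantities on which Proposition~\ref{p:main} rests.

\paragraph{$\boldsymbol\psi$.}
Under A3, computing $\psi(n)$ amounts to dividing $n$ gradients among the workers, the allocation
problem of \citet{maranjyan25}. With $M\ge n$ identical workers, $\psi(n)$ is the expected maximum
of $n$ computation times. It has order $\log(n+1)$ for exponential times, and $n^{1/a}$ for Pareto
times of index $a>1$. An argument based on depth $\Omega(T)$ and size $\Omega(nT)$ would only give
a time of order $T\psi(1)+\psi(nT)$. For Pareto times and many workers this is $T+(nT)^{1/a}$,
whereas the true order is $Tn^{1/a}$.

\paragraph{$\boldsymbol{\ell_n}$.}
\emph{Mark} each task independently with probability $1/n$. Let $\xi_v\in\{0,1\}$ be the marks, and
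\[
\ell_n(\G)=\E\,\Pi(\xi).
\]
This number has two readings. If one sample in $n$ is informative, it counts the informative
gradients that can be computed one after the other. If one task in $n$ is a straggler, it counts
the stragglers on the critical path. The first reading gives a necessary condition for convergence.

\begin{lem}
\label{l:progress}
Under A4, a method that solves a class in Table~\ref{t:classes} has $\ell_n(\G)\ge c_0T$, on
average over its seed.
\end{lem}

This lemma adapts known hard instances (Appendix~\ref{a:hard}). The main new step extends the
second reading to all distributions and all dataflows.

\begin{lem}
\label{l:comparison}
Under A1--A3, for every dataflow $\G$ and every $n\ge1$,
\[
\E\,\tau(\G)\ \ge\ \frac{\psi(n)}{26}\,\bigl(\ell_n(\G)-1\bigr).
\]
\end{lem}

\subsection{Correlated computation times}

Let $\Lambda$ be the smallest positive integer with $\Lambda!\ge M^2$, so that
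$\Lambda=\Theta(\log M/\log\log M)$. Without independence, this is the largest gain that topology
can bring.

\begin{prop}
\label{p:correlated}
(a) Under A1, A2 and A4, for each class in Table~\ref{t:classes},
\[
c\,T\,\psi(n)/\Lambda\ \le\ \tau^*\ \le\ \tbar\ \le\ C\,T\,\psi(n).
\]
(b) For every $M\ge8$ there are times satisfying A1 and A2, and a value of $\sigma/H$, such that
$\tbar\ge c\,\Lambda\,\tau^*$ in the Lipschitz convex class for all small enough $\epsilon$.
\end{prop}

The proof is in Appendix~\ref{a:correlated}. The gain in (b) is achieved by a consensus method on
a tree. Part (a) follows from a property of dataflows that involves no timing model.

\begin{lem}
\label{l:rounds}
Every dataflow contains sets $B_1,\dots,B_K$ of $n$ tasks each, with
$K\ge(\ell_n(\G)-1)/(4\Lambda)$, such that every task of $B_k$ precedes every task of $B_{k+1}$.
\end{lem}

Hence a method that solves the problem contains, on average, $\Omega(T/\Lambda)$ complete
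all-reduce rounds, however sparse its topology. It waits for them on every realization of the delays.

\subsection{Linear regression}

The hard instances above are high-dimensional, and their informative samples are rare. One may
suspect that a benign problem behaves differently. We therefore consider linear regression with
features $a\sim\mathcal N(0,I_d)$ and labels $y=\ip{a}{w^*}+\zeta$, where
$\zeta\sim\mathcal N(0,\nu^2)$ is independent of $a$ and $\|w^*\|=R>0$. The stochastic gradient is
$a(\ip aw-y)$. For $\nu=0$ this is the model on which \citet{vogels22} analyze decentralized SGD.

A method is \emph{linear} if its queries and its output are linear combinations of the available
gradients, with scalar coefficients that do not depend on the samples. When started at the origin,
DSM with any weights and learning rates is linear. So are its versions with momentum, local steps,
or gradient tracking. Define
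\[
Z(\G)=\sum_{\text{chains }C}(d+1)^{-|C|},\qquad
\kappa=\min_{b\ge1}\ \frac{\psi(b)}{\log\bigl(1+b/(d+1)\bigr)},
\]
where the empty chain is included. The minimum is attained at some integer $b^*$, because $\psi$
grows at least linearly.

\begin{prop}
\label{p:regression}
(a) If $\nu=0$, the smallest value of $\E\|\hat w-w^*\|^2$ over linear methods with dataflow $\G$
is exactly $R^2/Z(\G)$.

(b) Assume A1--A3. Let $\epsilon\le1/4$ and $N=\lceil\nu^2d/(\epsilon R^2)\rceil$. Every linear
method with $\E\|\hat w-w^*\|^2\le\epsilon R^2$ has
\[
\E\,\tau(\G)\ \ge\ \max\Bigl\{\frac\kappa7\log\frac1{2\epsilon},\ \frac{\psi(N)}8\Bigr\}.
\]
Minibatch SGD with all-reduce reaches this accuracy in expected time at most
$\kappa\log(2/\epsilon)+\psi(b^*)+6\psi(N)$.
\end{prop}

The proof is in Appendix~\ref{a:regression}. Without label noise, no topology gains more than a
factor $7$ as $\epsilon\to0$, for any dimension, number of workers, and time distributions.

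\section{EXAMPLES}
\label{s:examples}

\paragraph{Ring and clique.}
Take $M=n$ identical workers with Pareto times of a fixed index $a>2$. A clique iteration takes
expected time $\Theta(M^{1/a})$. A ring iteration takes $O(1)$ in the long run, so the ring has a
polynomially larger throughput. However, $K$ ring iterations have
\begin{equation}
\label{e:ring}
\ell_n\le 5K/\sqrt n+\log_2M+2 .
\end{equation}
Both claims about the ring are proved in Appendix~\ref{a:ring}. By Lemma~\ref{l:progress}, when
$T\ge C\log M$, every algorithm on the ring needs $\Omega(T\sqrt M)$ iterations. The ring is then
slower than the clique by a factor $\Omega(M^{1/2-1/a})$.

\paragraph{Exact rate of a fixed topology.}
Consider noiseless regression on a vertex-transitive topology with $V_r$ workers within distance
$r$ of each worker. By Proposition~\ref{p:regression}(a), the best error of a linear method after
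$K$ iterations decays as $\varrho^K$, where $\varrho\in(0,1)$ solves
\begin{equation}
\label{e:rate}
\sum_{r\ge1}V_r\,\varrho^{\,r}=d+1
\end{equation}
(Appendix~\ref{a:ring}). The rate depends only on the sizes of the balls. For the clique,
$\varrho=(d+1)/(M+d+1)$.

\paragraph{Reacting to delays.}
Take $M=2n$ identical workers with Pareto times of a fixed index $a>1$. The backup-worker rule of
\citet{chen16} keeps the first $n$ gradients of each round. Suppose that late tasks can be
abandoned. At least $n+1$ tasks would have lasted as long as the round, so its expected duration is
at most $2\E X_{1,1}$, and the total time is $O(T)$. Every dataflow needs $\Omega(Tn^{1/a})$.
Reacting to stragglers thus gives a polynomial gain that no choice of topology can reproduce.

\section{CONCLUSIONS}
\label{s:concl}

We have determined how much the communication topology can reduce the worst-case cost of
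stragglers: by a constant factor for independent delays, and by a factor of order
$\log M/\log\log M$ for correlated ones. This does not contradict the measurements of
\citet{neglia20}, which keep all workers active with a fixed batch. It shows that the proper
baseline is a clique whose batch and active workers have been tuned. Larger gains must come from
cheaper communication, from reacting to delays, or from additional structure in the objective. For
linear methods, isotropic Gaussian regression does not provide such structure.

Our constants are not optimized, and a constant factor can matter in practice. We also do not know
whether the gain is bounded when workers are independent of each other but each one's delays are
correlated in time.

\appendix

\section{Notation}

Given the marks, write $Y=\Pi(\xi)$, so that $\ell_n=\E Y$. The \emph{level} $\lambda(v)$ of a task
is the largest number of marks on a chain of strict predecessors of $v$. It depends only on the
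marks of those predecessors, lies in $\{0,\dots,Y\}$, and satisfies
\begin{equation}
\label{e:level}
\lambda(v)\ge\lambda(u)+\xi_u\qquad\text{whenever }u\prec v .
\end{equation}
If $\lambda(v)=k\ge1$, then $v$ has a marked predecessor of level $k-1$: take the last marked task
of a chain attaining $\lambda(v)$. We treat the output as an additional element $\top$ that follows
all tasks. Then $w_\top=\hat w$ and $\lambda(\top)=Y$.

\section{Independent computation times}
\label{a:independent}

\subsection{Proof of Lemma~\ref{l:comparison}}

The lemma compares two expectations, so we may couple the marks and the times as we like. We
arrange for each mark to come just after a slow stretch of work on the same worker, and then build
a chain through many of these stretches.

\paragraph{Block lengths.}
Let $\theta=\psi(n)/13$, and let $S_i(m)$ be the total time of $m$ tasks of worker $i$. Let $m_i$ be
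the smallest $m\ge1$ such that
\begin{equation}
\label{e:block}
\E\,(S_i(m)-\theta)_+\ \ge\ \theta m/n,
\end{equation}
with $m_i=\infty$ if there is none. We claim that
\begin{equation}
\label{e:short}
\sum_i(m_i-1)<n/6 .
\end{equation}
Otherwise there are integers $0\le b_i<m_i$ whose sum is $n'=\lceil n/6\rceil$. Then
\[
\psi(n')\le\E\max_iS_i(b_i)\le\theta+\sum_i\E\,(S_i(b_i)-\theta)_+\le\theta+\theta n'/n\le2\theta .
\]
Monotonicity and subadditivity give $\psi(n)\le6\psi(n')\le12\theta<\psi(n)$, a contradiction.

\paragraph{Coupling.}
Cut the tasks of worker $i$ into consecutive blocks of $m_i$ tasks, the last one possibly shorter.
If $m_i=1$, the \emph{support} of a block is the block itself. If $m_i\ge2$, it is the preceding
block of the same worker, and the first block has no support. Supports have exactly $m_i$ tasks and
are pairwise disjoint. The support of a task is that of its block.

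Consider a block $Q$ of worker $i$ that has a support, and let $S$ be the total time of that
support. The probability $\pi$ that $Q$ contains a mark satisfies $0<\pi\le m_i/n$. Using auxiliary
randomness, choose an event $A$ of probability $\pi$ that is contained in $\{S>\theta\}$ or contains
it. In the first case $\E[S\mid A]\ge\theta$ is immediate. In the second case it follows from
\eqref{e:block}, since
\[
\E[S\mathbf 1_A]\ge\E\,(S-\theta)_+\ge\theta m_i/n\ge\theta\pi .
\]
If $A$ occurs, draw the marks of $Q$ from their distribution conditioned on containing a mark.
Otherwise leave $Q$ unmarked. Do this independently for all blocks with a support, and draw the
remaining marks and times independently. The marks and the times each have the correct joint
distribution. Moreover, for every task $v$ with a support,
\begin{equation}
\label{e:slow}
\E[\,\text{total time of the support of }v\mid\xi\,]\ \ge\ \theta
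\qquad\text{on the event }\{\xi_v=1\}.
\end{equation}

\paragraph{Early tasks.}
Call a task $v$ of worker $i$ \emph{early} if $m_i\ge2$ and fewer than $2m_i-1$ earlier tasks of
that worker have level $\lambda(v)$. Levels are non-decreasing along a worker. If $m_i\ge2$, the
support of $v$ lies among the $2m_i-1$ tasks of the worker just before $v$. Therefore a task that is
not early has a support, and all the tasks in that support have its level.

We have $2m_i-1\le3(m_i-1)$ when $m_i\ge2$. By \eqref{e:short}, each of the at most $Y+1$ levels
contains at most $n/2$ early tasks. Whether $v$ is early depends only on the marks of its strict
predecessors, and is thus independent of $\xi_v$. Hence
\begin{equation}
\label{e:early}
\E\,\#\{\text{marked early tasks}\}=\frac1n\,\E\,\#\{\text{early tasks}\}\le\frac{\ell_n+1}2 .
\end{equation}

\paragraph{A slow chain.}
We proceed backwards, looking only at the marks. Put $s_{Y+1}=\top$. For $k=Y,\dots,1$, the element
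$s_{k+1}$ has level $k$, so we can choose a marked task $v_k\prec s_{k+1}$ of level $k-1$. If $v_k$
is early, put $s_k=v_k$. Otherwise let $s_k$ be the first task in the support of $v_k$. In both
cases $s_k$ has level $k-1$, and the construction continues.

We obtain $s_1\preceq v_1\prec s_2\preceq v_2\prec\cdots$. The supports of the tasks $v_k$ that are
not early are therefore disjoint, and their union is a chain. This chain is a function of the
marks, so \eqref{e:slow} and \eqref{e:early} give
\[
\E\,\tau(\G)\ \ge\ \theta\Bigl(\ell_n-\frac{\ell_n+1}2\Bigr)=\frac{\psi(n)}{26}(\ell_n-1).
\]
\qed

\subsection{Proof of Proposition~\ref{p:main}}

Apply Lemma~\ref{l:comparison} for each value of the seed, and average. By Lemma~\ref{l:progress},
a method that solves the class takes expected time at least $\psi(n)(c_0T-1)/26$. By A4 this is at
least $cT\psi(n)$.

For the upper bound, take any set $B$ of $n$ tasks and run $O(T)$ steps of minibatch SGD on
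successive time shifts of $B$. By A2, each round takes expected time $\E X(B)$. Now take the infimum
over $B$. This argument does not use A3. Under A3 the infimum is attained, since only the number of
tasks of each worker matters. \qed

\subsection{Proof of Corollary~\ref{c:hetero}}

The lower bound holds because identical oracles are a special case. For the upper bound, it
suffices to produce an unbiased gradient with variance at most $\sigma^2/n$ in expected time
$O(\psi(n))$.

If $n\le M$, average one gradient from each of $n$ distinct workers, drawn uniformly at each round.
The expected time is $\psi(n)$. The vectors $\mu_i=\E g_i-\nabla F$ sum to zero, so
$\sum_{i\ne j}\ip{\mu_i}{\mu_j}\le0$. The cross terms in the variance are thus non-positive, and the
variance is at most $\sigma^2/n$.

If $n>M$, let every worker compute $b=\lceil n/M\rceil$ gradients. Their average has variance at
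most $\sigma^2/(Mb)$. Put $b'=\lceil\lfloor n/M\rfloor/2\rceil$, so that $b\le3b'$ and
$M(2b'-1)\le n$. Every allocation $(b_i)$ of $n$ tasks has
\[
\sum_i\lfloor b_i/b'\rfloor\ge\frac{n-M(b'-1)}{b'}\ge M .
\]
It thus contains $M$ disjoint groups of $b'$ tasks, each on a single worker. It follows that
$\E\max_iS_i(b')\le\psi(n)$, and so $\E\max_iS_i(b)\le3\psi(n)$. \qed

\section{Correlated computation times}
\label{a:correlated}

\subsection{Proof of Lemma~\ref{l:rounds}}

Let $K$ be the largest length of a sequence as in the lemma. Let $k(v)\in\{0,\dots,K\}$ be the
largest length of such a sequence made of strict predecessors of $v$. A \emph{slice} is the set of
tasks with a given value of $k(v)$.

If $x\preceq y$ are in the same slice, the interval $[x,y]=\{v:x\preceq v\preceq y\}$ has at most
$n$ tasks. Otherwise $n$ of its tasks would strictly precede $y$. They would extend the sequence of
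$x$, giving $k(y)>k(x)$.

Every non-empty chain in a slice is contained in an interval $[x,y]$, where $x$ is the first task
of some worker in that slice and $y$ is the last task of some worker in that slice. There are at
most $M^2$ such intervals. Each contains $j$ or more marks with probability at most
$\binom njn^{-j}\le1/j!$. The expected largest number of marks on a chain in the slice is therefore
at most
\[
\sum_{j\ge1}\min\{1,M^2/j!\}\le\Lambda+\sum_{j>\Lambda}\Lambda!/j!\le\Lambda+1\le2\Lambda .
\]
Summing over the slices, $\ell_n\le2\Lambda(K+1)$. If $K\ge1$, this is at most $4\Lambda K$. If
$K=0$, there are fewer than $n$ tasks and $\ell_n<1$. \qed

\subsection{Proof of Proposition~\ref{p:correlated}}

For (a), choose in each set $B_k$ of Lemma~\ref{l:rounds} the tasks of the worker with the largest
total time. Together they form a chain, so $\tau(\G)\ge\sum_kX(B_k)$ and
$\E\,\tau(\G)\ge K\psi(n)$. Lemma~\ref{l:progress} and A4 give the lower bound. The upper bound was
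proved in Appendix~\ref{a:independent}. We turn to (b).

\paragraph{The times.}
Let $h$ be the largest integer with $2(4h)^h\le M$. Then $h\ge1$ and $h=\Theta(\Lambda)$. Take
$\sigma^2=(4h-1)H^2$, so that $n=4h$. Place one worker on each non-root vertex of a complete $n$-ary
tree of depth $h$. This uses at most $2n^h\le M$ workers.

Each internal vertex, including the root, independently nominates a uniformly random child. A
worker in the tree is \emph{slow} if it is nominated and none of its ancestors is. Each worker
outside the tree is slow independently with probability $1/n$. All tasks of a slow worker take time
$h$, and all other tasks take time $1$. Assumptions A1 and A2 hold. For distinct workers $i,j$,
\begin{equation}
\label{e:pairs}
\Prob(i\text{ is slow})\ge\frac1n\Bigl(1-\frac hn\Bigr)=\frac3{4n},\qquad
\Prob(i\text{ and }j\text{ are slow})\le\frac1{n^2}.
\end{equation}
The second bound holds because siblings are never both nominated, and different parents nominate
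independently.

\paragraph{Barrier methods are slow.}
Consider one round, and number the workers so that their numbers of tasks satisfy
$b_1\ge b_2\ge\cdots$. Put $m=n/2$ and $s=\sum_{i\le m}b_i$. By \eqref{e:pairs}, each $i\le m$ is the
slow worker of smallest index with probability at least $3/(4n)-m/n^2=1/(4n)$. The round thus takes
expected time at least $hs/(4n)$.

Within the round, a chain stays on one worker. Its number of marks is at most $b_m$ plus the total
number of marks of the first $m$ workers. The expectation of this bound is at most
$s/m+s/n=3s/n$. For barrier methods, $\Pi$ is additive over rounds. Hence
$\E\,\tau(\G)\ge h\,\ell_n(\G)/12$, and Lemma~\ref{l:progress} gives $\tbar\ge c_0hT/12$.

\paragraph{A consensus method is fast.}
The method makes repeated passes from the leaves to the root, and the workers of one depth are
active at each step. Initially all leaves hold the point $0$. An internal vertex $v$ receives the
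point
\[
w_v=\frac1n\sum_{u\text{ child of }v}(w_u-\eta g_u).
\]
The point of the root is computed by all leaves and starts the next pass. Within a pass, a chain
lies on one path from a leaf to the root, and such a path contains at most one slow worker. A pass
of $h$ steps therefore takes time at most $2h$.

Given the previous steps, the gradient errors of the children are independent and centered. Using
the convexity of the squared norm and of $F$, and $\sigma^2/n\le H^2$, we get
\[
\E\|w_v-w^*\|^2\le\frac1n\sum_{u\text{ child of }v}
\E\Bigl[\|w_u-w^*\|^2-2\eta\bigl(F(w_u)-F(w^*)\bigr)\Bigr]+2\eta^2H^2 .
\]
Average this over the vertices of each depth and sum over $K$ steps. Let $\hat w$ be the average
over the steps of the mean point of the active workers. Then
\[
\E F(\hat w)-F(w^*)\le\frac{R^2}{2\eta K}+\eta H^2=HR\sqrt{2/K}
\qquad\text{for }\eta=\frac R{H\sqrt{2K}} .
\]
So $\lceil2T/h\rceil$ passes suffice, and $\tau^*\le4T+2h\le6T$ as soon as $T\ge h$. This gives
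$\tbar/\tau^*\ge c_0h/72$. \qed

\section{Proof of Proposition~\ref{p:regression}}
\label{a:regression}

Put $z=1/(d+1)$. For $v\in V\cup\{\top\}$, let $Z_v$ be the sum of $z^{|C|}$ over the chains $C$ of
strict predecessors of $v$. Then $Z_\top=Z(\G)$. Splitting a chain at its last task gives
\begin{equation}
\label{e:Z}
Z_v=1+z\sum_{u\prec v}Z_u .
\end{equation}

\subsection{The exact error}

Let $\nu=0$ and $e_v=w^*-w_v$, so that $g_v=-a_va_v^\intercal e_v$. Define
$D_v=z(I-a_va_v^\intercal)$. Since $\E(aa^\intercal)^2=(d+2)I$, we have $\E D_v=0$ and
$\E D_v^2=zI$. For a chain $C=\{v_1\prec\dots\prec v_k\}$ put $D_C=D_{v_k}\cdots D_{v_1}$, with
$D_\emptyset=I$. Then
\begin{equation}
\label{e:orth}
\E\,D_C^\intercal D_C=z^{|C|}I,\qquad \E\,D_C^\intercal D_{C'}=0\quad\text{for }C\ne C' .
\end{equation}
The first identity follows by integrating from the middle outwards. In the second, some centered
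factor appears exactly once and is independent of the others.

A linear method satisfies $e_v=w^*+\sum_{u\prec v}c_{uv}(I-D_u/z)e_u$ for some scalars $c_{uv}$. By
induction, $e_\top=\sum_C\alpha_CD_Cw^*$, where the sum is over chains and the scalars $\alpha_C$
do not depend on the samples. This identity holds for all values of the features. Setting them all
to zero gives $\sum_C\alpha_Cz^{|C|}=1$. By \eqref{e:orth} and the Cauchy--Schwarz inequality,
\[
\E\|e_\top\|^2=R^2\sum_C\alpha_C^2z^{|C|}\ \ge\ \frac{R^2}{Z(\G)},
\]
with equality if every $\alpha_C$ equals $1/Z(\G)$. Equality is attained by the consensus rule
\[
w_v=\sum_{u\prec v}\frac{zZ_u}{Z_v}\,(w_u-g_u).
\]
Indeed, by \eqref{e:Z} this rule gives $Z_ve_v=w^*+\sum_{u\prec v}D_uZ_ue_u$, and therefore
$Z_\top e_\top=\sum_CD_Cw^*$. This proves (a).

\subsection{The lower bound on time}

We first prove that every dataflow satisfies
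\begin{equation}
\label{e:logZ}
\E\,\tau(\G)\ \ge\ \kappa\log(10/9)\,\lfloor\log_2Z(\G)\rfloor\ \ge\ \frac\kappa7\log\frac{Z(\G)}2 .
\end{equation}
Call $\lfloor\log_2Z_v\rfloor$ the \emph{layer} of $v$. It is non-decreasing along $\prec$. Suppose
that $v$ is in layer $k\ge1$ and has no predecessor in that layer. Let $N_s$ be the number of its
predecessors in layer $k-s$. By \eqref{e:Z},
\[
2^k\le1+z\sum_{s=1}^kN_s2^{k-s+1},\qquad\text{so}\qquad\sum_{s=1}^kzN_s2^{-s}\ge\frac14 .
\]
Since $\sum_{s\ge1}((10/9)^s-1)2^{-s}=1/4$, some $s\in\{1,\dots,k\}$ has $1+zN_s\ge(10/9)^s$. For
this $s$,
\begin{equation}
\label{e:jump}
\psi(N_s)\ge\kappa\log(1+zN_s)\ge\kappa\,s\log(10/9).
\end{equation}

Build a chain backwards from $v=\top$, repeating the following while $v$ is in a layer $k\ge1$.
Replace $v$ by a minimal element of $\{u\preceq v:u\text{ is in layer }k\}$. Choose $s$ as in
\eqref{e:jump}, and reveal the times of the set $B$ of predecessors of $v$ in layer $k-s$. Among the
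workers present in $B$, select one with the largest total time. Add its tasks in $B$ to the chain,
and let $v$ be the first of them.

Each set $B$ is determined by times revealed in higher layers, so by A3 its own times are
independent of the past of the construction. The conditional expectation of the time added is at
least $\psi(N_s)$. The values of $s$ sum to $\lfloor\log_2Z(\G)\rfloor$. This gives
\eqref{e:logZ}, because $\log_2(10/9)>1/7$.

Now fix the seed of a linear method. Its error is the noiseless error plus a term that is linear in
the label noises and does not depend on $w^*$. The two terms are uncorrelated, so the mean squared
error is at least $R^2/Z(\G)$. Averaging over the seed and using Jensen's inequality, accuracy
$\epsilon R^2$ requires $\E\log Z(\G)\ge\log(1/\epsilon)$. With \eqref{e:logZ}, this proves the
first lower bound in (b).

For the second, let $\nu>0$ and fix the seed again. By \eqref{e:orth}, the mean squared error is an
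affine function of $\|w^*\|^2$. It is thus unchanged if $w^*$ is drawn from $\mathcal N(0,R^2I/d)$.
It is then at least the Bayes risk, which by convexity satisfies
\[
\E\operatorname{tr}\Bigl(\frac d{R^2}I+\frac1{\nu^2}\sum_{v\in V}a_va_v^\intercal\Bigr)^{-1}
\ \ge\ \frac{R^2}{1+|V|R^2/(\nu^2d)} .
\]
By Markov's inequality, the right-hand side is at most $2\epsilon R^2$ with probability at least
$1/2$ over the seed. As $\epsilon\le1/4$, this implies $4|V|\ge N$. For such seeds
$\E\,\tau(\G)\ge\psi(|V|)\ge\psi(N)/4$, which gives the bound $\psi(N)/8$.

\subsection{The upper bound on time}

A step of minibatch SGD with batch $b$ and learning rate $\eta=b/(b+d+1)$ maps a mean squared error
$x$ to
\[
\Bigl((1-\eta)^2+\frac{\eta^2(d+1)}b\Bigr)x+\frac{\eta^2\nu^2d}b=(1-\eta)x+\eta\,\frac{\nu^2d}{b+d+1}.
\]
Here $1-\eta=1/(1+zb)$. After $\lceil\log(2/\epsilon)/\log(1+zb^*)\rceil$ rounds with batch $b^*$,
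the error is at most $\epsilon R^2/2+\nu^2$. These rounds take expected time at most
$\kappa\log(2/\epsilon)+\psi(b^*)$. If $\nu>0$, add one round with batch $6N$, which takes at most
$6\psi(N)$. The error becomes at most $\epsilon R^2/2+\nu^2(2d+1)/(6N)\le\epsilon R^2$. \qed

\section{Proof of Lemma~\ref{l:progress}}
\label{a:hard}

The ingredients of this appendix are known. The convex instance is a version of the function of
\citet{nemirovski94}, smoothed in the spirit of \citet{guzman15}. The non-convex one simplifies that
of \citet{carmon20}. Bernoulli oracles that delay the discovery of a coordinate are used by
\citet{arjevani23} and \citet{woodworth21}, together with the random rotation argument. We give the
details because we need them on an arbitrary dataflow.

\subsection{Hidden directions}

Let $U=(u_1,\dots,u_J)$ be a uniformly random orthonormal frame in $\R^d$. The sample $\xi$ is
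Bernoulli, and we identify the samples with the marks. Fix $\delta>0$, independent of $d$. Call $w$
\emph{$k$-blind} if $|\ip{u_j}w|\le\delta\|w\|$ for all $j>k$. We will construct instances with two
properties.
\begin{description}
\item[P1] For each $k<J$ there is a map $g^k(w,\xi)$ that depends on $U$ only through
$u_1,\dots,u_{k+\xi}$, and equals $g(w,\xi)$ at every $k$-blind point.
\item[P2] Every $(J-1)$-blind point has error at least $3\epsilon$.
\end{description}
These properties force a method that solves the class to have $\E Y\ge2J/3$. To see this, put
$g^k=g$ for $k\ge J$, and condition on the seed and the marks. Consider the modified run in which
task $v$ is answered by $g^{\lambda(v)}$. By \eqref{e:level} and induction, $w_v$ then depends on
$U$ only through the $u_j$ with $j\le\lambda(v)$. Given those vectors, each remaining $u_j$ is
uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality,
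\[
\Prob\bigl(w_v\text{ is not }\lambda(v)\text{-blind for some }v\in V\cup\{\top\}\bigr)
\le\frac{(|V|+1)J}{\delta^2(d-J)} .
\]
Outside this event, P1 shows by induction that the modified run is the true one. The probability of
the event tends to zero as $d\to\infty$, also after averaging over the seed, by dominated
convergence. By P2, the expected error averaged over $U$ is at least
$3\epsilon\,(\Prob(Y<J)-o(1))$. It is at most $\epsilon$ for every $U$. Hence $\Prob(Y<J)\le1/3$ and
$\E Y\ge2J/3$.

\subsection{Convex classes}

Let $\delta=1/(12J^{3/2})$, $\phi_0=-4J$, and
\[
\phi_j(w)=\ip{u_j}w-j+2\delta(J+1-j)\sqrt{1+\|w\|^2},\qquad j=1,\dots,J .
\]
With $q$ ranging over the probability vectors on $\{0,\dots,J\}$ and $\Prob(\xi=1)=1/n$, define
\[
F(w)=\max_q\Bigl\{\sum_jq_j\phi_j(w)-\tfrac12\|q\|^2\Bigr\},\qquad g(w,\xi)=n\xi\,\nabla F(w).
\]
The function $F$ is convex, and $F\ge\max_j\phi_j-1/2$. The maximizer $q$ is the projection of the
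vector $\phi(w)$ on the simplex, and $\nabla F=\sum_jq_j\nabla\phi_j$. The Jacobian of $\phi$ has
norm at most $1+2\delta J^{3/2}=7/6$, and each $\nabla\phi_j$ is $(1/6)$-Lipschitz. Hence $F$ and
$\nabla F$ are both $2$-Lipschitz, and the variance of $g$ is at most $4(n-1)$.

The projection has the form $q_j=(\phi_j-t)_+$ with all $q_j\le1$. Therefore $q_j=0$ whenever
$\phi_j\le\phi_i-1$ for some $i$. If $w$ is $k$-blind and $j>k+1$, then
\[
\phi_{k+1}(w)-\phi_j(w)\ge-2\delta\|w\|+1+2\delta\sqrt{1+\|w\|^2}>1 .
\]
So P1 holds, with $g^k$ defined by deleting $\phi_{k+2},\dots,\phi_J$.

The point $w^\circ=-5J\sum_ju_j$ has norm $5J^{3/2}$, and $\phi_j(w^\circ)\le-5J-1+J=\phi_0-1$ for
$j\ge1$. It is thus a minimizer, with value $-4J-1/2$. A $(J-1)$-blind point has $\phi_J\ge-J$, so
its error is at least $3J$.

Replace $F$ by $(\epsilon/J)F(5J^{3/2}w/R)$, and rescale $g$ accordingly. Then P1 and P2 hold, and
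there is a minimizer of norm $R$. The Lipschitz constant, the smoothness constant, and the variance
are at most
\[
10\epsilon\sqrt J/R,\qquad50\epsilon J^2/R^2,\qquad100\epsilon^2J(n-1)/R^2 .
\]
In both convex classes $n-1\le\sigma^2R^2/(\epsilon^2T)$. With $J=\lfloor T/100\rfloor$, the instance
therefore belongs to the class considered, and $\ell_n\ge2J/3\ge c_0T$.

\subsection{Non-convex class}

Fix smooth non-decreasing functions $\Psi,\Phi\ge0$ that are constant near $\pm\infty$, with
$\Psi=0$ on $(-\infty,1]$, $\Psi=1$ on $[2,\infty)$, and $\Phi'=1$ on $[-2,2]$. For $y\in\R^J$, and
with the convention $\Psi(y_0)=1$, let
\[
\Gamma(y)=-\sum_{j=1}^J\Psi(y_{j-1})\Phi(y_j),\qquad r=2+4\sup\|\nabla\Gamma\| .
\]
Fix a smooth $\chi$ with $\chi(t)=t$ for $t\le1$, $0\le\chi'\le1$, and $\chi$ constant for $t\ge2$.
Put $\rho(w)=r\chi(\|w\|/r)\,w/\|w\|$ and $\rho(0)=0$. This map is the identity on the ball of
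radius $r$, and $\|\rho\|\le2r$. Its Jacobian $D\rho$ has norm at most $1$ and is
$O(1/r)$-Lipschitz in every dimension. Define
\[
F(w)=\Gamma(y)+\|w\|^2/8,\qquad y=U^\intercal\rho(w).
\]
Let $p$ be the last index with $|y_p|>1/2$, or $0$ if there is none. Let $\gamma(y)$ be the vector
$\nabla\Gamma(y_1,\dots,y_p,0,\dots,0)$ with its coordinates beyond $p$ set to zero. For
$\Prob(\xi=1)=1/n'$, where $n'$ is chosen below, define the unbiased oracle
\[
g(w,\xi)=D\rho(w)^\intercal U\bigl[\gamma(y)+n'\xi\,(\nabla\Gamma(y)-\gamma(y))\bigr]+w/4 .
\]
The vector $\nabla\Gamma-\gamma$ has bounded entries and vanishes outside coordinates $p$ and $p+1$.
The Hessian of $\Gamma$ is tridiagonal with bounded entries, and $\|\nabla\Gamma\|\le r/4$. So, for
a universal integer $C_0$, the gradient $\nabla F$ is $C_0$-Lipschitz, $F(0)-\inf F\le C_0J$, and the
variance is at most $C_0(n'-1)$.

Take $\delta=1/(4r)$. Since $\rho(w)$ is a multiple of $w$, a $k$-blind point has $|y_j|\le1/2$ for
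$j>k$. Then $\gamma(y)$ is determined by, and supported on, the first $k$ coordinates. The same is
true of $\nabla\Gamma(y)$ with the first $k+1$ coordinates. This gives P1.

Next we show that $\|\nabla F(w)\|\ge1/2$ at every $(J-1)$-blind point. If $\|w\|>r$, then
$\|\nabla F(w)\|\ge r/4-\sup\|\nabla\Gamma\|=1/2$. Otherwise $y=U^\intercal w$. Let $j$ be the first
index with $y_j\le2$, which exists because $y_J\le1/2$. Then $\Psi(y_{j-1})=1$, and
\[
\ip{u_j}{\nabla F(w)}\le-\Phi'(y_j)+y_j/4\le-1/2,
\]
both when $y_j\in[-2,2]$ and when $y_j<-2$.

Replace $F$ by $6\epsilon\beta F(w/\beta)$ with $\beta=6C_0\epsilon/L$, and rescale $g$ accordingly.
Then P1 and P2 hold. The instance belongs to the class if
\[
J=\Bigl\lfloor\frac T{36C_0^2}\Bigr\rfloor,\qquad
n'=1+\Bigl\lfloor\frac{\sigma^2}{36C_0\epsilon^2}\Bigr\rfloor .
\]
Hence $\ell_{n'}\ge2J/3$. Finally, $n'\le n\le36C_0n'$. Keeping each mark independently with
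probability $n'/n$ shows that $\ell_n\ge(n'/n)\,\ell_{n'}\ge c_0T$. \qed

\section{Calculations for the examples}
\label{a:ring}

Consider $K$ iterations on the ring, and mark each task with probability $p$. A chain of $k$ tasks
has iterations $0=t_0<t_1<\dots<t_k\le K$. There are $M$ choices for its first worker, and at most
$3(t_j-t_{j-1})$ for the $j$-th one when $j\ge2$. By the inequality of arithmetic and geometric
means, the number of such chains is at most
\[
M\binom Kk(3K/k)^k\le M(3eK^2/k^2)^k .
\]
Thus $\Prob(Y\ge k)\le M2^{-k}$ for $k\ge5K\sqrt p$, and $\E Y\le5K\sqrt p+\log_2M+2$. Taking
$p=1/n$ gives \eqref{e:ring}.

As in \citet{martin04}, write $X_v=\int_0^\infty\mathbf 1\{X_v>x\}\,dx$ and apply the last bound
with $p=\Prob(X_{1,1}>x)$. Since also $\E Y\le MKp$, dominated convergence gives
\[
\limsup_{K\to\infty}\frac{\E\,\tau(\G)}K\le5\int_0^\infty\sqrt{\Prob(X_{1,1}>x)}\,dx .
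\]
For Pareto times of index $a>2$, this is finite and does not depend on $M$.

Finally, on a vertex-transitive topology $Z_v$ depends only on the iteration $t$ of $v$, and
\eqref{e:Z} becomes $Z_t=1+z\sum_{r=1}^{t-1}V_rZ_{t-r}$. By \eqref{e:rate}, the numbers
$zV_r\varrho^{\,r}$ form an aperiodic probability distribution with finite mean. The renewal theorem
shows that $\varrho^{\,t}Z_t$ has a finite positive limit. Therefore
$Z(\G)=1+zM\sum_{t\le K}Z_t$ is asymptotic to a constant times $\varrho^{-K}$.

\end{document}
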